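# The Exact Measurement Rate-MSE Tradeoff of Incoherent Tight Frames for Sparse Signals with Uniform Phases

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how accurately a random sparse vector can be estimated from noisy measurements taken with a fixed matrix. The vector has $n$ independent complex entries, of which $k=o(n)$ are non-zero on average. The non-zero entries have uniform phases and sub-Gaussian magnitudes. The number of measurements is proportional to $k\ln(n/k)$, and the signal-to-noise ratio is an arbitrary constant. First, we obtain the mutual information, to leading order, for every matrix with unit-norm columns, coherence $o(1/\ln^4 n)$, and bounded normalized spectral norm. Second, for tight frames and identically distributed entries, we obtain the limiting minimum mean square error at all but countably many measurement rates. It is the same for all such frames, and it is attained by partial support recovery. In particular, explicit polynomial-phase matrices have the same tradeoff as Gaussian matrices, and no matrix with unit-norm columns achieves vanishing error below their threshold rate. The results are information-theoretic, and the uniform phases are essential to the proof.

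**Keywords**—Compressive sensing, deterministic matrices, coherence, partial support recovery, MSE, universality.

## I. INTRODUCTION

How many noisy linear measurements are needed to estimate a sparse vector with a prescribed mean square error (MSE)? Blasco-Serrano et al. [1], building on the multiple access viewpoint of [2], gave an achievable answer for Gaussian matrices and fixed sparsity. Their estimator locates the large entries and treats the small ones as noise. Sharp limits are now known in several regimes of sublinear sparsity [3]–[5] and for linear sparsity [6], [7]. These results rely on matrices with independent and identically distributed (i.i.d.) entries; see [8] for a recent account of the sublinear case.

A measurement device, however, uses one matrix, which is often structured. For a fixed matrix with small coherence and small spectral norm, random sparse vectors can be recovered from a number of measurements of nearly optimal order [9]–[11]. These guarantees lose constant factors, so they do not determine the measurement rate. Experiments suggest that many deterministic frames behave exactly like Gaussian matrices under convex recovery [12].

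This paper proves such a statement for optimal estimation. For sublinearly sparse signals with uniform phases, the large-$k$ form of the tradeoff in [1] is the exact tradeoff of every sufficiently incoherent tight frame.

### A. Contributions and Outline

Section II states the assumptions. Under them, we first express the mutual information of an incoherent matrix as a minimum over positive definite matrices (Section III-A). We then derive the measurement rate-MSE tradeoff of incoherent tight frames, with a matching converse (Section III-B). Both results hold at every fixed signal-to-noise ratio (SNR). Section III-C explains the role of the phases, and Section IV gives explicit matrices. The proofs are in the appendices.

### B. Relation to Previous Work

The form of the tradeoff is not new. The achievability condition appears in [1] for fixed $k$. For real Gaussian matrices, the all-or-nothing transition was proved in [4], and an MSE staircase for discrete amplitudes and nearly linear sparsity was proved in [5]. Our setting differs as follows.

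- The matrix is deterministic, and is constrained only through its column norms, coherence, and spectral norm. The universality theorem of [13] covers nearly deterministic matrices, but concerns convex regularized estimators with $m$ proportional to $n$. The optimal-error result of [14] assumes a random rotation and a high-temperature condition.
- Unlike [1], we assume a random support, complex entries with uniform phases, and growing $k$.

Several tools are borrowed. Symmetry and monotonicity were used to prove optimality of deterministic codes in [15]. We adapt the martingale proof of Harris's inequality [16]. We also combine Marton's coupling [17] with a low-complexity argument in the spirit of [18]. Our estimator checks its candidates using artificial noise, a device related to data fission [19].

## II. PRELIMINARIES

*Notation:* Logarithms are natural, and $h$ denotes differential entropy. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ are the spectral, Frobenius, and trace norms. The columns of $\Phi\in\mathbb C^{m\times n}$ are $\phi_1,\dots,\phi_n$. We write $G_{ij}=\phi_i^*\phi_j$, and $\mu=\max_{i\ne j}|G_{ij}|$ is the coherence. Constants $C$ and $K$ do not depend on the dimensions or on the index $i$.

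### A. System Model

We consider a sequence of problems in which $p\triangleq k/n\to0$, and set $\ell\triangleq\ln(n/k)$.

**Definition 1** (Measurement rate). The measurement rate is $r\triangleq\lim m/(k\ell)$. We assume $0<r<\infty$. ♦

The signal has entries $X_i=B_iW_i$, where $B_i\sim\mathrm{Bernoulli}(p)$ and $W_i\in\mathbb C\setminus\{0\}$. The measurements are
$$Y=\sqrt{r\,\mathrm{SNR}\,\ell}\;\Phi X+Z,\qquad Z\sim\mathcal{CN}(0,I),\tag{1}$$
with $\mathrm{SNR}>0$ fixed. All the variables $B_i$, $W_i$, and $Z$ are independent. The law of each $W_i$ is invariant under rotations of the complex plane, and
$$E\,e^{|W_i|^2/K}\le K.\tag{2}$$

**Definition 2** (Incoherent frames). A sequence of deterministic matrices with unit-norm columns is *incoherent* if
$$\mu\ln^4n\to0\qquad\text{and}\qquad\frac mn\|\Phi\|^2\le K.\tag{3}$$
It is *tight* if $\frac mn\|\Phi\|^2\to1$. ♦

If $E|W_i|^2=1$, the ratio of signal power to noise power in (1) tends to SNR. Since $m/n\to0$, the Welch bound gives $\mu^2m\ge1-o(1)$. Hence (3) forces $k\to\infty$.

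### B. Problem Formulation

We seek the mutual information $I(X;Y)$ and the normalized minimum MSE
$$\mathsf{mse}\triangleq\frac1kE\|X-E[X|Y]\|^2.$$
Expectations are over the signal and the noise only.

## III. MAIN RESULTS

### A. Mutual Information

For a Hermitian $m\times m$ matrix $J\succ0$, define
$$\mathcal F(J)\triangleq p\ell\sum_{i=1}^nE\min\{1,\;r\,\mathrm{SNR}\,|W_i|^2\phi_i^*J\phi_i\}+\operatorname{tr}J-m-\ln\det J.\tag{4}$$

**Proposition 1.** *In the model of Section II-A, every incoherent sequence of matrices satisfies*
$$I(X;Y)=\min_{J\succ0}\mathcal F(J)+o(m).\tag{5}$$

*Proof:* See Appendix C.

One can read $J^{-1}$ as the covariance of the noise together with the undetected entries. An entry contributes $\ell$ nats if it is strong enough to be located against this background. Otherwise it contributes as Gaussian interference would.

**Remark 1.** The law of $W_i$ may depend on $i$ and on the dimensions. Proposition 1 therefore also covers bounded, unequal column gains. ♦

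### B. Measurement Rate-MSE Tradeoff

Now let all the $W_i$ be distributed as a fixed $W$ with $E|W|^2=1$. For $\tau\in[0,\infty]$, define
$$D(\tau)\triangleq E\big[|W|^2;\,|W|^2\le\tau\big],\qquad\Psi(\tau)\triangleq\Pr(|W|^2>\tau)+r\ln\big(1+\mathrm{SNR}\,D(\tau)\big).\tag{6}$$
Let $D_-$ and $D_+$ be the smallest and largest values of $D(\tau)$ over the minimizers of $\Psi$.

**Proposition 2.** *In the model of Section II-A with this common law, every incoherent tight sequence of matrices satisfies*
$$D_-\le\liminf\mathsf{mse}\le\limsup\mathsf{mse}\le D_+.\tag{7}$$
*For each* SNR *and each law of $W$, we have $D_-=D_+$ at all but countably many rates $r$.*

*Proof:* See Appendix D.

**Remark 2.** The upper bound is attained in two steps. Let $\tau>(1+\mathrm{SNR}\,D_+)/(r\,\mathrm{SNR})$. The estimator first locates the entries with $|X_i|^2>\tau$, with $o(k)$ expected misses and false detections. It then estimates their values. The lower bound holds even if the large entries are revealed. ♦

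**Remark 3.** To compare with [1], let $|W|^2$ be uniform on distinct values $kw_1^2>\dots>kw_k^2$. Keeping the $\lambda$ largest values gives a smaller $\Psi$ than keeping fewer exactly when
$$rk>\max_{1\le i\le\lambda}\;\frac{i}{\ln\dfrac{1+\mathrm{SNR}\sum_{j>\lambda-i}w_j^2}{1+\mathrm{SNR}\sum_{j>\lambda}w_j^2}}.\tag{8}$$
This is the condition given by [1, (4)–(6)], with $\ell$ in place of $\log n$ and without the factor $1/2$ of real measurements. ♦

For vanishing error, these frames are optimal among all matrices with unit-norm columns. Define
$$r^\star\triangleq\sup_{\tau:\,D(\tau)>0}\frac{\Pr(|W|^2\le\tau)}{\ln(1+\mathrm{SNR}\,D(\tau))}\in(0,\infty].\tag{9}$$

**Corollary 1.** *Consider the signal model of Proposition 2. If $r>r^\star$, then $\mathsf{mse}\to0$ for every incoherent tight sequence. If $r<r^\star$, no sequence of matrices with unit-norm columns has $\mathsf{mse}\to0$.*

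*Proof:* See Appendix E.

### C. The Role of the Phases

The upper bound in (5) is a coding argument. The difficulty is the lower bound. The columns could have an arithmetic structure that makes many different sparse sums nearly equal, and there is no matrix ensemble over which to average it out.

We study the cost $f_i(z)$, in negative log-density per $\ell$ nats, of shifting the measurements by $\sqrt\ell z\phi_i$. Incoherence makes this cost piecewise quadratic wherever it is below $1$. An arithmetic structure would appear as a second region of low cost, away from $z=0$.

Rotation invariance alone does not exclude such a region, because its direction could be random. We show, however, that low costs at different points are positively correlated. If a region can occur in one direction, it can therefore occur in all directions at once. It then forms an annulus on which the cost is a radial quadratic, and this contradicts nonnegativity. Appendix B gives the details.

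## IV. EXPLICIT MATRICES

**Example 1.** Let $m$ be prime and fix $d\ge2$. Take the $n=m^d$ columns
$$m^{-1/2}\big(e^{2\pi\mathrm i(a_1x+\dots+a_dx^d)/m}\big)_{x\in\mathbb Z_m},\qquad a\in\mathbb Z_m^d.$$
They form a union of orthonormal bases, and Weil's bound gives $\mu\le(d-1)/\sqrt m$. The sequence is thus incoherent and tight. So are equiangular tight frames and unions of mutually unbiased bases with $n/m\to\infty$. ♦

**Example 2.** Suppose that $m/\ln^9n\to\infty$. With probability tending to one, an i.i.d. Gaussian matrix with normalized columns has $\mu=O(\sqrt{(\ln n)/m})$ and $\|\Phi\|^2=(1+o(1))n/m$. Its tradeoff is therefore the same as that of Example 1. ♦

**Example 3.** For the frames above and $|W|=1$, the limiting MSE drops from $1$ to $0$ at $r=1/\ln(1+\mathrm{SNR})$. This is the capacity threshold that sparse superposition codes attain with random dictionaries [20]. For $W\sim\mathcal{CN}(0,1)$, use $\Pr(|W|^2>\tau)=e^{-\tau}$ and $D(\tau)=1-(1+\tau)e^{-\tau}$ in (6). ♦

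## V. SUMMARY AND CONCLUDING REMARKS

For sublinearly sparse signals with uniform phases and sub-Gaussian magnitudes, tightness and coherence $o(1/\ln^4n)$ determine the measurement rate-MSE tradeoff away from its jumps. Both properties can be checked directly on the matrix, and partial support recovery attains the tradeoff.

The matrix may be real, but real signals with random signs are not covered: on a line, the argument of Section III-C does not exclude a second region of low cost. We also make no claim about efficient decoding, or about the best exponent in (3).

## APPENDIX A
## AUXILIARY RESULTS

In the appendices we absorb $\sqrt{r\,\mathrm{SNR}}$ into the $W_i$, so that $Y=\sqrt\ell\,\Phi X+Z$. We often use $\sum_j|G_{ij}|^2\le\|\Phi\|^2\le Kn/m$.

An *atom* is a pair $(i,z)$ with $z\in\mathbb C$, and its vector is $v=\sqrt\ell z\phi_i$. Let $\nu_i$ be rotation-invariant finite measures with $\int e^{|z|^2/K}d\nu_i\le K$. A *Poisson sum* with intensity $\Lambda(i,dz)=p\,\nu_i(dz)$ is the sum of the vectors of a Poisson process of atoms with that intensity.

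Let $Y=S+\sqrt sZ$, where $S$ is square integrable and independent of $Z$. Write its density as $e^{-F}$, and define
$$\psi=\partial F/\partial\bar y,\qquad J(Y)=E[\psi(Y)\psi(Y)^*],\qquad d_Y(v)=E[F(Y+v)-F(Y)].$$
Thus $d_Y(v)$ is the relative entropy of $Y+v$ with respect to $Y$. We use the following standard facts.

(F1) The function $F(y)-\|y\|^2/s$ is concave. Also, $\psi(Y)=E[Z|Y]/\sqrt s$ and $E[Y\psi(Y)^*]=I$. Hence $(E[YY^*])^{-1}\preceq J(Y)\preceq I/s$.

(F2) Adding an independent vector to $Y$ does not increase $J(Y)$ or $d_Y(v)$. In particular, $0\le d_Y(v)\le\|v\|^2/s$.

(F3) When independent $\mathcal{CN}(0,uA)$ noise is added, the derivative of the entropy in $u$ is $\operatorname{tr}(AJ)$, with $J$ evaluated at the sum. For an independent Poisson sum with intensity $u\Lambda$, the derivative is the $\Lambda$-integral of $d$, evaluated at the sum. Both identities follow from the forward equation for the density. By (F2), a Poisson sum $S'$ with intensity $\Lambda$ satisfies
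$$\int d_{Y+S'}(v)\,d\Lambda\le h(Y+S')-h(Y)\le\int d_Y(v)\,d\Lambda.\tag{10}$$

(F4) Stam's inequality [21], applied to $J(Y)^{1/2}Y$, gives
$$h(Y)\ge m\ln(\pi e)-\ln\det J(Y).\tag{11}$$

(F5) By [22, Propositions 1 and 2],
$$|h(S+\sqrt sZ)-h(S'+\sqrt sZ)|\le\frac Cs\big(E\|S\|^2+E\|S'\|^2+sm\big)^{1/2}\big(E\|S-S'\|^2\big)^{1/2}.\tag{12}$$

(F6) Suppose that $Y$ has an independent Poisson summand with intensity $\Lambda$. For $g\ge0$, Mecke's formula [23] and a change of variables give
$$E\sum_{\text{atoms}}g(i,z,Y)=\int Eg(i,z,Y+v)\,d\Lambda=E\int g(i,z,Y)\,e^{F(Y)-F(Y-v)}d\Lambda.\tag{13}$$

Let $\nu_i$ be the law of $W_i$. Each $X_i$ can be coupled to its compound Poisson counterpart so that the differences are independent, centered, and of variance $O(p^2)$. The two signal vectors then have mean square distance $O(np^2\ell)=o(m)$. By (12), replacing $\sqrt\ell\,\Phi X$ by its Poisson sum changes the entropy of the measurements by $o(m)$. We call this step *Poissonization*.

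**Lemma 1.** *Let $S_{\mathcal A}$ be a Poisson sum restricted to a set $\mathcal A$ of atoms. Let $Y'$ be independent of it, with a Gaussian noise summand of variance at least $1/2$. Then*
$$h(Y'+S_{\mathcal A})-h(Y')\le\ell\Lambda(\mathcal A)+O(k\ln\ell).\tag{14}$$

*Proof:* The left side equals $I(S_{\mathcal A};Y'+S_{\mathcal A})$. The number of atoms at position $i$ is Poisson with some mean $\lambda_i\le Kp$, so its entropy is at most $\lambda_i\ell+O(p)$. Given these counts, the total amplitudes at the different positions are independent. The information about them is therefore at most the sum of the informations of $n$ scalar Gaussian channels. Each input is non-zero with probability $O(p)$ and has second moment $O(p\ell)$. By Jensen's inequality, each channel contributes $O(p\ln\ell)$. ∎

## APPENDIX B
## THE COST OF ONE ADDITIONAL ENTRY

Let $\gamma$ be the law of a real standard Gaussian variable multiplied by an independent uniform phase. Its density is proportional to $e^{-|z|^2/2}/|z|$. In this appendix we assume that $\nu_i\ge\epsilon\gamma$ for all $i$, with $\epsilon>0$ fixed.

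Let $(Y_t)$ be the process with independent stationary increments in which $Y_t$ is a Poisson sum with intensity $t\Lambda$ plus $\mathcal{CN}(0,tI)$ noise. Define
$$a_m(t)=\frac1m\operatorname{tr}J(Y_t)+\frac1{n\ell}\sum_i\int d_{Y_t}(\sqrt\ell z\phi_i)\,\gamma(dz).$$
Both terms are nonincreasing in $t$ and at most $1/t$. By Helly's theorem, we may pass to a subsequence on which $a_m$ converges pointwise to a nonincreasing function $a$.

Fix $t\in(1,2)$ at which $a$ is differentiable. For $0<\delta<1/2$, put $\omega(\delta)=a(t-\delta)-a(t+2\delta)$, which tends to zero with $\delta$. Write $Y=Y_t$, $J=J(Y)$, $c_i=\phi_i^*J\phi_i$, and
$$f_i(z)=\ell^{-1}\big[F(Y+\sqrt\ell z\phi_i)-F(Y)\big].$$

**Lemma 2.** *Along this subsequence, there are sets of $n-o(n)$ indices $i$ on which, uniformly and for every fixed $R$,*
$$\sup_{|z|\le R}\big|Ef_i(z)-\min\{1,c_i|z|^2\}\big|\to0.$$

The rest of this appendix proves the lemma.

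### A. Elementary Bounds

The identity $Ee^{-\ell f_i(z)}=1$ and (F1) give
$$\Pr(f_i(z)\le-u)\le e^{-\ell u},\qquad f_i(z)\le|z|^2+2|z|\,|\phi_i^*\psi(Y)|/\sqrt\ell.\tag{15}$$
Since $E|\phi_i^*\psi(Y)|^2=c_i\le1$, the variables $f_i(z)$ are uniformly integrable for each $z$. Moreover, $f_i(z)-|z|^2$ is concave, so on a square it is bounded below by its smallest corner value. A bounded concave function is Lipschitz on smaller squares. The laws of the $f_i$ are therefore tight for locally uniform convergence.

Next, suppose that $Y''$ equals $Y'$ plus an independent vector. Define $f_i'$ and $f_i''$ from these vectors, each with its own density. The convolution formula gives $E[e^{-\ell f_i'(z)}|Y'']=e^{-\ell f_i''(z)}$. Consequently, at each $z$,
$$E(f_i''-f_i')_+\le1/\ell,\qquad E|f_i'-f_i''|\le E(f_i'-f_i'')+2/\ell.\tag{16}$$

Finally, let $N_i$ be the number of atoms at position $i$, and let $\bar N_i(Y)=E[N_i|Y]$. By (13),
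$$\bar N_i(y)=tp\int e^{F(y)-F(y-\sqrt\ell z'\phi_i)}\,\nu_i(dz').$$
Take $y=Y+\sqrt\ell z\phi_i$ with $|z|\le R$, and restrict the integral to $|z'-z|\le\ell^{-1/2}$. On this disc, $\nu_i$ dominates a constant multiple of Lebesgue measure. By (F1) and Jensen's inequality,
$$\bar N_i(Y+\sqrt\ell z\phi_i)\ge e^{\ell(f_i(z)-1)}/(C_R\ell).$$
By (13) again, $tp\int E\bar N_i(Y+\sqrt\ell z\phi_i)\,d\nu_i=E[N_i\bar N_i(Y)]\le EN_i^2\le Cp$. It follows that
$$\int_{|z|\le R}E(f_i(z)-1)_+\,d\gamma=O(\ell^{-1}\ln\ell).\tag{17}$$

### B. Third Derivatives

Let $Y^\delta=Y+\sqrt\delta Z'$, where $Z'\sim\mathcal{CN}(0,I)$ is independent of $Y$. Let $F^\delta$ and $\psi^\delta$ be the corresponding functions. Define the smooth function $\bar F(y)=EF^\delta(y+\sqrt\delta Z')$, and define $\bar f_i$ like $f_i$, with $\bar F$ in place of $F$. By (16), (F2), and Jensen's inequality,
$$\limsup\frac1n\sum_iE\int|f_i-\bar f_i|\,d\gamma\le\omega(\delta).\tag{18}$$

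Regard $\mathbb C^m$ as $\mathbb R^{2m}$, and use Euclidean norms on tensors. Up to factors of order $1/\delta$, the entries of $\nabla^3\bar F(y)$ are second-order Hermite coefficients of $\nabla F^\delta(y+\sqrt\delta Z')$. Bessel's inequality gives
$$E\|\nabla^3\bar F(Y)\|^2\le C\delta^{-2}\operatorname{tr}J(Y^\delta)\le Cm/\delta^2.$$

Let $T_i(y)$ be the orthogonal projection of $\nabla^3\bar F(y)$ onto the tensor cube of the real plane $\mathbb C\phi_i$. Unit tensors in the $i$th and $j$th cubes have inner product at most $|G_{ij}|^3$ in modulus.

Let $\pi_i(y)$ be the part of the integral for $\bar N_i(y)$ on which the exponent is at most $\ell-\sqrt\ell$. Then $\pi_i\le\min\{\bar N_i,Ce^{-\sqrt\ell}\}$. Pairing $\nabla^3\bar F$ with $\sum_i\pi_iT_i/\|T_i\|$, where terms with $T_i=0$ are omitted, gives
$$\sum_i\pi_i\|T_i\|\le\|\nabla^3\bar F\|\Big(Ce^{-\sqrt\ell}\sum_i\bar N_i+\mu\sum_{i,j}\bar N_i\bar N_j|G_{ij}|^2\Big)^{1/2}.$$
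The double sum equals $\|\sum_i\bar N_i\phi_i\phi_i^*\|_F^2$. By Jensen's inequality, its expectation at $Y$ is at most
$$E\sum_{i,j}N_iN_j|G_{ij}|^2\le C(k+k^2/m)\le Ck.$$
Hence $E\sum_i\pi_i(Y)\|T_i(Y)\|\le C\delta^{-1}\big(mk(\mu+e^{-\sqrt\ell})\big)^{1/2}$.

Now $\|\nabla^3\bar f_i(z)\|=\sqrt\ell\,\|T_i(Y+\sqrt\ell z\phi_i)\|$. Using (13) and $\nu_i\ge\epsilon\gamma$, we conclude that
$$\frac1n\sum_iE\int\|\nabla^3\bar f_i\|\,\mathbf 1\{f_i\le1-\ell^{-1/2}\}\,d\gamma\le\frac{C\ell}{\epsilon\delta}\big(\mu+e^{-\sqrt\ell}\big)^{1/2}\to0.\tag{19}$$

### C. Curvature at the Origin

We show that, with $C$ independent of $\delta$,
$$\limsup\frac1n\sum_iE\big|\tfrac14\Delta\bar f_i(0)-c_i\big|\le C\sqrt{\omega(\delta)}.\tag{20}$$
Here $\Delta$ is the Laplacian on the plane. Gaussian integration by parts gives $\frac14\Delta\bar f_i(0)=\phi_i^*H\phi_i$, where
$$H=\delta^{-1/2}E[Z'\psi^\delta(Y^\delta)^*\,|\,Y]$$
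is Hermitian. By Bessel's inequality, $E\|H\|_F^2\le m/\delta$.

*1) The curvatures have a short description.* Consider the map $A\mapsto(\phi_i^*A\phi_i)_i$ on Hermitian matrices, with norms $\|A\|_F/\sqrt m$ and $\|\cdot\|/\sqrt n$. Its non-zero squared singular values are eigenvalues of the matrix $\frac mn(|G_{ij}|^2)$. This matrix has row sums at most $K$ and diagonal entries $m/n\to0$. Its off-diagonal part has squared Frobenius norm at most $K\mu^2m$.

Thus the map is bounded, and only $O(\mu^2m)$ singular values exceed any fixed positive number. At any fixed accuracy, the image of a ball of fixed radius has a net of cardinality $e^{O(\mu^2m)}$. Use such a net, and assign the value zero when $\|H\|_F/\sqrt m$ exceeds a large constant. For each fixed $\xi>0$, this yields a vector $Q=Q(Y)$ of entropy $O(\mu^2m)$ such that
$$\frac1n\sum_iE|Q_i-\phi_i^*H\phi_i|\le\xi.\tag{21}$$

*2) Conditioning on $Q$ moves $Y$ little.* Write $Y$ as a sum of $\lceil k\rceil$ i.i.d. increments, and let $\Xi$ be the matrix with these columns. Marton's inequality [17] couples any law to a product law on $N$ coordinates with at most $\sqrt{N\,\mathrm{KL}/2}$ expected disagreements, where KL is the relative entropy. Apply it conditionally on $Q$. We obtain a copy $\tilde\Xi$, independent of $Q$, that differs from $\Xi$ in $O(k\mu\sqrt\ell)$ columns on average. Let $\tilde Y$ be the sum of its columns.

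For independent positive semidefinite $m\times m$ matrices $A_g$, [24] gives
$$E\Big\|\sum_gA_g\Big\|\le2\Big\|\sum_gEA_g\Big\|+C(\ln m)\,E\max_g\|A_g\|.$$
The norm of a column of $\Xi$, divided by $\sqrt\ell$, has a bounded exponential moment. Also $E[\Xi\Xi^*]=E[YY^*]\preceq CI$. Therefore $E\|\Xi\|^2\le C\ell\ln^3m$.

The quantity $\|Y-\tilde Y\|^2$ is at most $\|\Xi-\tilde\Xi\|^2$ times the number of differing columns. By (3), $\|Y-\tilde Y\|^2/m=O_P(\mu\sqrt\ell\ln^3m)\to0$. The columns are independent and centered, so $E\|Y\|^4\le Cm^2$. Uniform integrability now gives $E\|Y-\tilde Y\|^2=o(m)$.

*3) Conditioning on $Q$ changes $J$ little.* Let $\psi_Q$ and $J_Q$ be the score and Fisher matrix of $Y^\delta$ given $Q$. For any choice of matrices $0\preceq A_Q\preceq I$ and for $|u|\le\delta/2$, put
$$g(u)=h\big(Y+(\delta I+uA_Q)^{1/2}Z'\,\big|\,Q\big).$$
Define $\tilde g$ in the same way from $\tilde Y$. By (12), applied conditionally, and the Cauchy–Schwarz inequality, $g-\tilde g=o(m)$ uniformly.

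The function $g$ is concave, with $g'(0)=E\operatorname{tr}(A_QJ_Q)$. The Fisher matrices in $\tilde g'(u)$ lie between $J(Y_{t+2\delta})$ and $J$. Bounding $g'(0)$ by its two difference quotients gives
$$|E\operatorname{tr}(A_Q(J_Q-J))|\le(\omega(\delta)+o(1))m.$$
Take $A_Q$ to be the projection onto the positive part of $J_Q-J$, and then onto the negative part. We obtain $E\|J_Q-J\|_1\le(2\omega(\delta)+o(1))m$.

Evaluate the scores at $Y^\delta$. By (F1), $E[\psi_Q|Y^\delta]=\psi^\delta$ and $E[H|Q]=E[\psi_Q(\psi^\delta)^*|Q]$. The first identity gives
$$E\|\psi_Q-\psi^\delta\|^2=E\operatorname{tr}J_Q-\operatorname{tr}J(Y^\delta)\le(3\omega(\delta)+o(1))m.$$
The second identity and the Cauchy–Schwarz inequality then give
$$E\|E[H|Q]-J\|_1\le(C\sqrt{\omega(\delta)}+o(1))m.$$

For Hermitian $A$, we have $\frac1n\sum_i|\phi_i^*A\phi_i|\le K\|A\|_1/m$. By (21), replacing $H$ by $E[H|Q]$ in (20) costs at most $2\xi$. Letting $\xi\to0$ proves (20).

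### D. Positive Correlation

Let $\Gamma_1,\Gamma_2$ be increasing functionals with values in $[0,1]$ that are Lipschitz in the $L^1(\gamma)$ norm. Write $Y$ as a sum of $M$ i.i.d. increments. Define $f_i^{(g)}$ from the sum without the $g$th increment, using its own density. Put $e_i=\int E(f_i^{(1)}-f_i)\,d\gamma+1/\ell$. We claim that
$$\operatorname{Cov}(\Gamma_1(f_i),\Gamma_2(f_i))\ge-C\big(M/\ell+\sqrt M\,e_i\big),\tag{22}$$
where $C$ depends only on the Lipschitz constants.

Let $E_g$ denote expectation given the first $g$ increments. For $\alpha=1,2$, set $R_{\alpha g}=\Gamma_\alpha(f_i^{(g)})-\Gamma_\alpha(f_i)$. By (16), $E(R_{\alpha g})_-\le C/\ell$ and $E|R_{\alpha g}|\le Ce_i$. Exchangeability gives
$$b_{\alpha g}\triangleq E_{g-1}R_{\alpha g}=E_{g-1}R_{\alpha M},$$
so $b_{\alpha g}$ is a martingale in $g$.

Since $f_i^{(g)}$ does not involve the $g$th increment, the $g$th martingale difference of $\Gamma_\alpha(f_i)$ equals $b_{\alpha g}-E_gR_{\alpha g}$. For $x,y\in[-1,1]$, we have $xy\ge-x_--y_-$. The conditional covariance of the two martingale differences is therefore at least
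$$-E_{g-1}[(R_{1g})_-+(R_{2g})_-]-b_{1g}b_{2g}.$$

Let $\sigma$ be the first $g$ with $|b_{1g}|>M^{-1/2}$. The event $\{\sigma=g\}$ is determined by the first $g-1$ increments. The terms with $g<\sigma$ contribute at least $-CM/\ell-C\sqrt Me_i$ to the covariance. On $\{\sigma=g\}$, the remaining terms sum in conditional expectation to a conditional covariance, which is at least $-1$. Doob's inequality gives $\Pr(\sigma\le M)\le C\sqrt Me_i$. This proves (22).

Because $a$ is differentiable at $t$, we also have
$$\limsup\frac1n\sum_ie_i\le a(t-t/M)-a(t)=O(1/M).\tag{23}$$

### E. Identification of the Limit

Let $\delta\to0$ and $M\to\infty$ slowly enough with $m$ that $M/\ell\to0$ and the averages in (18)–(20) tend to zero. By (23), we can also make the average of $\sqrt Me_i$ tend to zero. Markov's inequality gives $n-o(n)$ indices on which all four quantities tend to zero uniformly.

Take any sequence of such indices. Pass to a further subsequence on which $c_i\to c$ and $f_i$ converges in law to a random function $f$. We show that $f(z)=\min\{1,c|z|^2\}$ almost surely.

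Let $\mathcal Q$ be the set of functions $g:\mathbb C\to[0,1]$ with the following properties:

- $g(0)=0$, and $g(z)-|z|^2$ is concave;
- on each connected component of $\{g<1\}$, the function $g$ is a polynomial of degree at most two in $(\operatorname{Re}z,\operatorname{Im}z)$;
- $\Delta g=4c$ near the origin.

These functions are uniformly Lipschitz, and the properties are preserved under locally uniform limits. Hence $\mathcal Q$ is compact.

*1) The limit belongs to $\mathcal Q$.* Its range is contained in $[0,1]$ by (15) and (17), and the first property is inherited from $f_i$. By Skorokhod's representation, we may assume that $f_i\to f$ and that the errors in (18)–(20) tend to zero almost surely.

On a compact subset of $\{f<1\}$, the indicator in (19) is eventually one. There, $\bar f_i\to f$ and $\nabla^3\bar f_i\to0$ in $L^1$. The third distributional derivatives of $f$ therefore vanish on $\{f<1\}$, which is the second property.

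In polar coordinates near the origin, $\gamma$ is comparable to $d|z|\,d\arg z$. Integrating the third derivatives along rays shows that $\Delta\bar f_i-\Delta\bar f_i(0)\to0$ in $L^1$ on a small disc. The third property follows from (20).

*2) The lower envelope belongs to $\mathcal Q$.* Let $\mathcal S\subseteq\mathcal Q$ be the support of the law of $f$. Define $\theta(z)=\min_{g\in\mathcal S}g(z)$, which is Lipschitz.

Apply (22) to increasing Lipschitz functions of finitely many disc averages. Pass to the limit, and then shrink the discs. This shows that bounded increasing Lipschitz functions of finitely many values of $f$ are nonnegatively correlated. The same holds for two decreasing functions.

Given points $z_1,\dots,z_q$ and $u>0$, consider the variables
$$\big(1-(f(z_j)-\theta(z_j))_+/u\big)_+,\qquad j=1,\dots,q.$$
They are nonnegative, decreasing in $f$, and have positive means. By induction, their product has positive mean. Hence some $g\in\mathcal S$ is within $u$ of $\theta$ at all these points. Compactness gives $\theta\in\mathcal S$.

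*3) The envelope is $\min\{1,c|z|^2\}$.* The law of $Y$ is invariant under a global phase rotation. Thus the law of $f$ is rotation invariant, and $\theta$ is radial. On each component of $\{\theta<1\}$, it has the form $\alpha+\beta|z|^2$.

A component that does not contain the origin is an annulus, with $\theta=1$ on its inner boundary. This forces $\beta<0$. Then $\theta$ never returns to $1$, so the annulus is unbounded and $\theta$ becomes negative, a contradiction. On the component that contains the origin, $\alpha=0$ and $\beta=c$.

*4) The limit equals its envelope.* Let $g\in\mathcal S$. Near the origin, $g-c|z|^2$ is harmonic and nonnegative, and it vanishes at the origin. It therefore vanishes on the component of $\{g<1\}$ that contains the origin. By continuity, this component is $\{c|z|^2<1\}$. Elsewhere, $1=\theta\le g\le1$. Thus $g=\theta$.

Uniform integrability now gives $Ef_i(z)\to\theta(z)$ for each $z$. The convergence is locally uniform because $Ef_i(z)-|z|^2$ is concave. Since the sequence of indices was arbitrary, Lemma 2 follows. ∎

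## APPENDIX C
## PROOF OF PROPOSITION 1

By Poissonization, it suffices to treat $Y^0=S+Z$, where $S$ is the Poisson sum of the signal, with intensity $\Lambda^0$.

### A. Upper Bound

Given $J\succ0$, let $\mathcal A=\{(i,z):|z|^2\phi_i^*J\phi_i>1\}$. The noise together with the atoms outside $\mathcal A$ has covariance $\Sigma=I+\int_{\mathcal A^c}vv^*d\Lambda^0$. Lemma 1 and the Gaussian entropy bound give
$$h(Y^0)-m\ln(\pi e)\le\ell\Lambda^0(\mathcal A)+\ln\det\Sigma+o(m),$$
uniformly in $J$. Since $\ln\det\Sigma\le\operatorname{tr}(J\Sigma)-m-\ln\det J$, the right side is at most $\mathcal F(J)+o(m)$.

### B. Lower Bound

Start with a subsequence on which $(h(Y^0)-m\ln(\pi e)-\min\mathcal F)/m$ tends to its lower limit. Fix $\epsilon\in(0,1)$ and add $\epsilon\gamma$ to every $\nu_i$. Apply Appendix B with some $t\in(1,1+\epsilon)$, and keep its notation. Write $\Lambda_t=t\Lambda$. By (F2) and (F3),
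$$h(Y)\le h(Y^0)+C\epsilon m,\tag{24}$$
with $C$ independent of $\epsilon$.

Lemma 2, the bound $0\le Ef_i(z)\le|z|^2$, and the uniform tail bound imply that, for each fixed $u>0$,
$$\int\big|d_Y(uv)-\ell\min\{1,u^2c_i|z|^2\}\big|\,d\Lambda_t=o(m).\tag{25}$$

Fix $\delta\in(0,1/2)$ and put $\kappa=\delta^2$. Let $\mathcal A=\{(i,z):(1+\kappa)^2c_i|z|^2>1\}$, and let $Y^w$ be $Y$ without the atoms in $\mathcal A$. By (10) and (25),
$$h(Y)-h(Y^w)\ge\ell\int_{\mathcal A}\min\{1,c_i|z|^2\}\,d\Lambda_t-o(m)\ge\ell\Lambda_t(\mathcal A)-C\kappa m-o(m).\tag{26}$$

If the noise variance in both vectors is lowered by $\delta$, Lemma 1 bounds the same entropy difference by $\ell\Lambda_t(\mathcal A)+o(m)$. Subtracting, and using (F2) and (F3), we find
$$\delta\operatorname{tr}J(Y^w)\le\delta\operatorname{tr}J(Y_{t-\delta})+C\kappa m+o(m).$$
Hence $\operatorname{tr}(J(Y^w)-J)\le(\omega(\delta)+C\delta+o(1))m$. Also $J(Y^w)\succeq J\succeq I/C$, so $\ln\det J(Y^w)-\ln\det J\le C\operatorname{tr}(J(Y^w)-J)$. Now (11) gives
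$$h(Y^w)\ge m\ln(\pi e)-\ln\det J-C(\omega(\delta)+\delta)m-o(m).\tag{27}$$

It remains to account for the atoms outside $\mathcal A$. By (F1) and (13),
$$m=E[Y^*\psi(Y)]=t\operatorname{tr}J+\int\operatorname{Re}E[v^*\psi(Y+v)]\,d\Lambda_t.$$
The concavity in (F1) gives
$$\operatorname{Re}E[v^*\psi(Y+v)]\ge\frac{d_Y((1+\kappa)v)-d_Y(v)}{2\kappa}-\frac\kappa2\|v\|^2.$$
Using (25), we obtain
$$m\ge t\operatorname{tr}J+\ell\int_{\mathcal A^c}c_i|z|^2d\Lambda_t-C\kappa m-o(m).\tag{28}$$

Combine (27), (28), and the first inequality in (26). Since $t\ge1$ and $\Lambda_t\ge\Lambda^0$,
$$h(Y)-m\ln(\pi e)\ge\mathcal F(J)-C(\omega(\delta)+\delta)m-o(m).$$
Apply (24), let $\delta\to0$, and then let $\epsilon\to0$. ∎

## APPENDIX D
## PROOF OF PROPOSITION 2

### A. Reduction to a Scalar Problem

Let $\chi(c)=c-1-\ln c$. For a finite measure $\nu$, define
$$U_{\nu,s}(c)=\frac1r\int\min\{1,c|z|^2\}\,d\nu+\chi(sc),\qquad U_\nu=U_{\nu,1}.$$
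Jensen's inequality gives $\chi(\phi_i^*J\phi_i)\le\phi_i^*\chi(J)\phi_i$. Since $\chi\ge0$, tightness implies
$$\frac mn\sum_i\chi(\phi_i^*J\phi_i)\le(1+o(1))\operatorname{tr}\chi(J).$$
When all the $\nu_i$ equal $\nu$, we thus have $\mathcal F(J)\ge(1-o(1))m\min U_\nu$. The choice $J=cI$ gives the matching upper bound. By Appendix C and rescaling, a Poisson sum with common measure $\nu$ in noise of variance $s$ has entropy
$$m\ln(\pi es)+m\min_{c>0}U_{\nu,s}(c)+o(m).\tag{29}$$
Poissonization extends (29) to the Bernoulli and mixed sums used below.

From now on, $\nu$ is the law of the rescaled amplitude. For $\mathcal B\subseteq\mathbb C$, put $N(\mathcal B)=1+r^{-1}\int_{\mathcal B}|z|^2d\nu$. Then
$$U_\nu(c)=\min_{\mathcal B}\{r^{-1}\nu(\mathcal B^c)+cN(\mathcal B)-1-\ln c\}.$$
Both $\{c|z|^2<1\}$ and $\{c|z|^2\le1\}$ attain this minimum. For fixed $\mathcal B$, the unique best $c$ is $1/N(\mathcal B)$.

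It follows that $\min U_\nu=r^{-1}\min\Psi$. The minimizers of $U_\nu$ are exactly the numbers $1/(1+\mathrm{SNR}\,D(\tau))$ for which $\tau$ minimizes $\Psi$. They form a nonempty compact set, and each of them satisfies
$$\frac1c=1+\frac1r\int_{c|z|^2<1}|z|^2d\nu,\qquad\nu(c|z|^2=1)=0.\tag{30}$$

The function $r\mapsto\min\Psi$ is concave, and $\ln(1+\mathrm{SNR}\,D_\pm)$ are supergradients. Hence $D_-=D_+$ outside a countable set of rates.

### B. Converse

Let $c$ be the largest minimizer of $U_\nu$, and let $\nu_w$ be the restriction of $\nu$ to $\{c|z|^2<1\}$. Split $X=X^w+X^s$ accordingly. We give the estimator $O=(Y^w,X^s)$, where $Y^w=\sqrt\ell\,\Phi X^w+Z$. It suffices to prove that $E\|E[X^w|O]\|^2=o(k)$.

Let $\iota_i$ be the information density of the pair $(X_i,O)$. We bound it from above in mean and from below in probability.

*1) Upper bound.* The difference $U_\nu-U_{\nu_w}$ is nondecreasing, and it is constant on $[c,\infty)$. So $c$ is also the largest minimizer of $U_{\nu_w}$. As $\eta\to0$, the minimizers of $U_{(1-\eta)\nu_w}$ therefore have upper limit at most $c$. This gives
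$$\min U_{\nu_w}-\min U_{(1-\eta)\nu_w}\le\frac{\eta c}r\int|z|^2d\nu_w+o(\eta).$$

Form $X^a$ by keeping each entry of $X^w$ independently with probability $\eta$, and put $X^b=X^w-X^a$. The entries of $X^a$ are independent, so
$$\sum_iI(X_i^a;O)\le I(X^a;O)\le h(Y^w)-h(\sqrt\ell\,\Phi X^b+Z)+I(X^a;X^b)+I(X^a,X^b;X^s).$$
The last two terms are $O(k)$, because the parts depend on one another only through the disjointness of their supports. Dropping the nonnegative contribution of $X_i^a=0$ gives
$$I(X_i^a;O)\ge\eta p\int E[\iota_i|X_i=z]\,d\nu_w.$$
Use (29), divide by $\eta k\ell$, and let $\eta\to0$. We obtain
$$\limsup\frac1{n\ell}\sum_i\int E[\iota_i|X_i=z]\,d\nu_w\le c\int|z|^2d\nu_w.\tag{31}$$

*2) Lower bound.* Fix $z$ with $0<c|z|^2<1$, and fix $\xi\in(0,1/3)$. Consider the event
$$\mathcal E=\{\operatorname{Re}(\bar z\,\phi_i^*Y^w)\ge(1-\xi)|z|^2\sqrt\ell\}.$$
The interference $\phi_i^*Y^w-\sqrt\ell X_i^w$ is rotation invariant and independent of $X_i$. By tightness and (30), its variance is at most $1/c+o(1)$. Hence $\Pr(\mathcal E|X_i=z)\to1$, uniformly in $i$.

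The non-Gaussian summands of the interference are independent and bounded by $C\mu\sqrt\ell$. Since $\mu\ell\to0$, its real part has log moment generating function at most $(1+o(1))u^2/(4c)$ for $u=O(\sqrt\ell)$. The Chernoff bound gives
$$\Pr(\mathcal E)\le p+e^{-(1-\xi)^2c|z|^2\ell+o(\ell)}.$$
By a change of measure,
$$\Pr\big(\iota_i\le(1-3\xi)c|z|^2\ell\,\big|\,X_i=z\big)\le\Pr(\mathcal E^c|X_i=z)+e^{(1-3\xi)c|z|^2\ell}\Pr(\mathcal E)\to0.$$

*3) Conclusion.* We also have $E[(\iota_i)_-|X_i=z]\le1$. Together with (31), this shows that $E[\,|\iota_i/\ell-c|z|^2|\mid X_i=z]\to0$ on average over $i$ and $\nu_w$.

Put $X_i'=X_i^w\mathbf 1\{\iota_i\le\ell-\sqrt\ell\}$. Since $c|z|^2<1$ under $\nu_w$, we get $E\|X^w-X'\|^2=o(k)$. Bayes' rule gives $\Pr(X_i'\ne0|O)\le pe^{\ell-\sqrt\ell}=e^{-\sqrt\ell}$. By the Cauchy–Schwarz inequality,
$$E\|E[X'|O]\|^2\le e^{-\sqrt\ell}E\|X'\|^2=o(k).$$
This proves the lower bound in (7).

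### C. Achievability

Let $c$ be the smallest minimizer of $U_\nu$, and fix $b>1/c$. Call an entry *strong* if $|X_i|^2>b$, and let $\nu_s$ be the corresponding restriction of $\nu$. We may assume $\nu_s\ne0$, since otherwise the zero estimate attains the bound derived below.

The estimator generates an independent vector $Y'$. It is a Poisson sum with measure $\eta\nu/(1-p)$, plus noise $Z'\sim\mathcal{CN}(0,\eta I)$. The estimator then forms
$$Y^+=Y+Y',\qquad Y^-=\eta Y-Y'.$$
It obtains a list from $Y^+$ and checks the list against $Y^-$.

*1) The list.* Choose $\eta>0$ small enough that every minimizer of $U_{(1+\eta)\nu+\eta\nu_s,\,1+\eta}$ exceeds $1/b$. By (29), adding a Poisson sum with measure $\eta\nu_s$ to $Y^+$ raises its entropy by at least $\eta k\ell\,\nu_s(\mathbb C)-o(m)$. Let $W^s$ have law proportional to $\nu_s$. Then (10) gives
$$\frac1n\sum_iE\,d_{Y^+}(\sqrt\ell W^s\phi_i)\ge(1-o(1))\ell.$$

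Let $P_i$ be the law of $Y^++\sqrt\ell W^s\phi_i$, and let $L_i$ be its density with respect to the law of $Y^+$. The $i$th summand above equals
$$E_{P_i}\ln L_i+I(W^s;Y^++\sqrt\ell W^s\phi_i),$$
and the second term is $O(\ln\ell)$.

Let $N_i$ count the strong atoms of $Y'$ at position $i$. It is Poisson with a mean $\lambda$ of order $p$. By (13), $E[N_i|Y^+]=\lambda L_i(Y^+)$. Hence
$$E_{P_i}L_i=E\,L_i(Y^+)^2\le EN_i^2/\lambda^2\le Ce^\ell,$$
so $E_{P_i}(\ln L_i-\ell)_+=O(1)$. It follows that $\frac1n\sum_iE_{P_i}|\ell^{-1}\ln L_i-1|\to0$.

For a fixed $\beta>0$, define $\mathcal L=\{i:L_i(Y^+)\ge e^{(1-\beta)\ell}\}$. Markov's inequality gives $E|\mathcal L|\le ke^{\beta\ell}$. Given that $X_i$ is strong, the law of $Y^+$ is within total variation distance $p$ of $P_i$. The list therefore misses $o(k)$ strong entries on average.

*2) The check.* Let $\hat{\mathcal S}$ consist of those $i\in\mathcal L$ at which $Y'$ has no atom and
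$$|\phi_i^*Y^-|\ge\tfrac12\eta\sqrt{b\ell}.$$
Given $X_i$, the variable $\phi_i^*Y^--\eta\sqrt\ell X_i$ has bounded second moment. Thus $\hat{\mathcal S}$ also misses $o(k)$ strong entries on average.

To count false detections, merge the atoms of the signal with those of $Y'$. Condition on the merged, unlabeled configuration and on $Z+Z'$. These data determine $\mathcal L$, and $\eta Z-Z'$ is independent of them.

At each singly occupied position $j$, the atom $z_j$ comes from the signal with probability $1/(1+\eta)$, independently across positions. Its coefficient $\zeta_j\in\{\eta,-1\}$ in $Y^-$ therefore has conditional mean zero. At an unoccupied position $i$,
$$\phi_i^*Y^-=\phi_i^*(\eta Z-Z')+\sqrt\ell\sum_{j\ne i,\ \text{single}}\zeta_jz_jG_{ij}+R_i,\tag{32}$$
where $R_i$ collects the multiply occupied positions other than $i$.

Unconditionally, $R_i$ is a sum of independent centered terms, and $E|R_i|^2\le C\ell p^2n/m\le Cp$. The expected number of indices with $|R_i|\ge\frac14\eta\sqrt{b\ell}$ is therefore $O(k/\ell)$.

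Put $V_i=\ell\sum_{j\ne i,\,\text{single}}|z_j|^2|G_{ij}|^2$. By (2), independence, and convexity of the exponential,
$$E\exp\Big(\frac{V_i}{K\mu^2\ell}\Big)\le\exp\Big(\frac{Cp}{\mu^2}\sum_{j\ne i}|G_{ij}|^2\Big)\le\exp\Big(\frac C{\mu^2\ell}\Big).$$
For a sufficiently large constant $C_1$, it follows that $\Pr(V_i>C_1)\le e^{-1/(\mu^2\ell)}=o(p)$.

When $V_i\le C_1$, Hoeffding's inequality applies conditionally to (32). The sum of its first two terms exceeds $\frac14\eta\sqrt{b\ell}$ in modulus with probability at most $Ce^{-c_1\ell}$. Here $c_1>0$ does not depend on $\beta$. Choosing $\beta<c_1$, we bound the expected number of false detections by
$$Cke^{(\beta-c_1)\ell}+o(k)=o(k).$$

*3) The estimate.* For $i\in\hat{\mathcal S}$, let $\hat X_i$ be the projection of $\phi_i^*Y/\sqrt\ell$ onto the disc of radius $R$. Set the other entries to zero. Given $X_i$, the error before projection has second moment $O(1/\ell)$.

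False detections contribute $o(k)$ to the squared error. So do missed strong entries, by uniform integrability. Therefore
$$\limsup\frac1kE\|X-\hat X\|^2\le\int_{|z|^2\le b}|z|^2d\nu+\int(|z|-R)_+^2\,d\nu.$$
The conditional mean performs at least as well as this randomized estimator. Letting $R\to\infty$ and $b\downarrow1/c$ proves the upper bound in (7). ∎

## APPENDIX E
## PROOF OF COROLLARY 1

If $r>r^\star$, then $\Psi(\tau)>\Psi(0)$ whenever $D(\tau)>0$. Hence $D_+=0$, and Proposition 2 applies.

The converse is the usual multiple access argument (cf. [2]). Suppose that $\mathsf{mse}\to0$ for some matrices with unit-norm columns. In the original normalization, split $X=X^w+X^s$ according to whether $|X_i|^2\le\tau$.

Given $(Y,X^s)$, we can estimate $X^w$ with squared error $o(k)$. Since $W\ne0$, thresholding at a slowly vanishing level recovers its support with $o(k)$ expected errors. By the coordinatewise Fano inequality, this support has conditional entropy $o(k\ell)$. Given $X^s$ alone, its entropy is $k\ell\Pr(|W|^2\le\tau)+o(m)$. The Gaussian entropy bound then gives
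$$k\ell\Pr(|W|^2\le\tau)-o(m)\le I(X^w;Y|X^s)\le m\ln(1+\mathrm{SNR}\,D(\tau))+o(m).$$
This holds for every $\tau$, so $r\ge r^\star$. ∎
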